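# A one-step proof of the Wasserstein perturbation bound for Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudolf and Schweizer bounded the Wasserstein distance between the $n$th step distributions of a Wasserstein ergodic Markov chain and a perturbation which has a Lyapunov function. We derive their bound, with the same constants, from a single recursion $\Delta_{n+1}\le\rho\Delta_n+\gamma\kappa$. The idea is to measure the error with a class of test functions on which the unperturbed kernel contracts in one step. The same recursion gives their second main result, a total variation bound for geometrically ergodic chains, under weaker assumptions and with a smaller constant. The only external result used is Kantorovich–Rubinstein duality.

## 1. Introduction

Approximate Markov chain Monte Carlo methods replace a transition kernel $P$ by a cheaper kernel $\widetilde P$. To justify this, one has to turn an estimate of the error in one transition into an estimate of the error after many. Rudolf and Schweizer [9] proved two such results which apply on unbounded state spaces. Their Theorem 3.1 treats kernels whose $n$th iterate contracts a Wasserstein distance by a factor $C\rho^n$. Their Theorem 3.2 treats geometrically ergodic kernels and perturbations of size $\gamma$ in weighted total variation, and gives an error of order $\gamma\log(1/\gamma)$.

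The obstacle to a direct induction in the first theorem is the constant $C$. A single step of $P$ may increase the Wasserstein distance, so estimating step by step loses a factor $C$ each time. In [9] this is avoided by expanding the error into $n$ terms and transporting each term separately to time $n$. We instead test only against functions $f$ with $\|P^kf\|_{\rm Lip}\le\rho^k$ for every $k$. This changes the distance by at most a factor $C$ and makes $P$ a contraction with rate $\rho$. The theorem then follows from a one-line identity.

For the second theorem we apply that identity to test functions bounded by one, and only during the last $m$ steps. Section 2 fixes the setting, and Section 3 contains both proofs.

### 1.1. Related literature

The proof in [9] adapts an argument of Mitrophanov [5] for uniformly ergodic chains. Shorter proofs are known when $P$ is assumed to contract in one step, that is, when $C=1$. Johndrow and Mattingly [3, Section 1.2] obtain a one-step recursion from the triangle inequality in that case. Rudolf, Smith and Quiroz [10, Theorem 19.2.1] treat $C=1$ and a constant Lyapunov function by means of a measurable family of optimal couplings. Our recursion has the same form as theirs, but it covers every $C$ and requires no construction of couplings.

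Passing to the norm $\sup_k\rho^{-k}\|T^kf\|$ to make an operator $T$ contract is a classical device, see for example Rota and Strang [8]. The description of Wasserstein contraction through Lipschitz functions can be found in Ollivier [7], and Hairer and Mattingly [1] obtain one-step contraction from a suitable choice of norm on test functions. We are not aware of an earlier proof of [9, Theorem 3.1] by this renorming.

The total variation bound is proved in [9], and refined in [4], by interpolation between two norms. We replace interpolation by the older principle of combining a finite-time error with ergodicity, as in Shardlow and Stuart [11]. The closest argument is that of Hervé and Ledoux [2, Proposition 2.1], who compare stationary distributions under a drift condition for both kernels and credit the idea to Liverani. We apply it to $n$th step distributions, with a drift condition for $\widetilde P$ only.

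## 2. Wasserstein ergodicity

Let $G$ be a Polish space and $d$ a lower semi-continuous metric on $G$, which need not generate the topology. For Borel probability measures $\mu,\nu$ put

$$W(\mu,\nu)=\inf_\xi\int d(x,y)\,\xi({\rm d}x,{\rm d}y)\in[0,\infty],$$

where $\xi$ runs over the couplings of $\mu$ and $\nu$. Write $B$ for the set of bounded Borel functions, $\mu(f)=\int f\,{\rm d}\mu$, and $\|f\|_{\rm Lip}=\sup_{x\ne y}|f(x)-f(y)|/d(x,y)$. In this setting the Kantorovich–Rubinstein theorem [12, Theorem 1.14] states that

$$W(\mu,\nu)=\sup\{|\mu(f)-\nu(f)|:\ f\in B,\ \|f\|_{\rm Lip}\le1\}.\tag{2.1}$$

This formula is also part of the setting of [9]. We use the conventions $0\cdot\infty=0$ and $0^0=1$.

**Assumption 2.1 (Wasserstein ergodicity).** There are $C\in[1,\infty)$ and $\rho\in[0,1)$ such that the transition kernel $P$ satisfies

$$W(\delta_xP^k,\delta_yP^k)\le C\rho^k\,d(x,y),\qquad x,y\in G,\ k\in\mathbb N_0.$$

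*Remark 2.1.* The theorems in [9] are stated with $C\in(0,\infty)$. Their proofs use the ergodicity hypothesis also for $k=0$, which forces $C\ge1$ unless $G$ is a single point. This reading is necessary. If $P(x,\cdot)$ does not depend on $x$, then every $C>0$ works for $k\ge1$, and letting $C\downarrow0$ in either theorem would show that the perturbation has no effect.

## 3. Perturbation bounds

Let $P,\widetilde P$ be transition kernels and $p_0,\widetilde p_0$ probability measures on $G$. Set $p_n=p_0P^n$ and $\widetilde p_n=\widetilde p_0\widetilde P^n$. Throughout, $V\colon G\to[1,\infty)$ is a measurable function such that, for some $\delta\in(0,1)$ and $L\in(0,\infty)$,

$$\widetilde PV\le\delta V+L,\qquad\text{and we put}\qquad\kappa=\max\Big\{\widetilde p_0(V),\frac L{1-\delta}\Big\}.$$

Since $\delta\kappa+L\le\kappa$, induction gives

$$\widetilde p_n(V)\le\kappa,\qquad n\in\mathbb N_0.\tag{3.1}$$

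### 3.1. Wasserstein perturbation bound

**Theorem 3.1** ([9, Theorem 3.1]). *Let Assumption 2.1 hold and set*

$$\gamma=\sup_{x\in G}\frac{W(\delta_xP,\delta_x\widetilde P)}{V(x)}.$$

*Then, for all $n\in\mathbb N_0$,*

$$W(p_n,\widetilde p_n)\le C\Big(\rho^nW(p_0,\widetilde p_0)+(1-\rho^n)\frac{\gamma\kappa}{1-\rho}\Big).$$

*Proof.* Define

$$F=\{f\in B:\ \|P^kf\|_{\rm Lip}\le\rho^k\text{ for all }k\in\mathbb N_0\},\qquad\Delta_n=\sup_{f\in F}|\widetilde p_n(f)-p_n(f)|.$$

Every $f\in F$ is $1$-Lipschitz. Conversely, if $f\in B$ is $1$-Lipschitz, then $f/C\in F$, because $|P^kf(x)-P^kf(y)|\le W(\delta_xP^k,\delta_yP^k)\le C\rho^kd(x,y)$. Hence, by (2.1),

$$\Delta_n\le W(p_n,\widetilde p_n)\le C\Delta_n.\tag{3.2}$$

Let $f\in F$. Then $Pf/\rho\in F$ (if $\rho=0$, then $Pf$ is constant), and $|\widetilde Pf-Pf|\le\gamma V$ since $f$ is $1$-Lipschitz. Therefore the identity

$$(\widetilde p_{n+1}-p_{n+1})(f)=(\widetilde p_n-p_n)(Pf)+\widetilde p_n(\widetilde Pf-Pf)\tag{3.3}$$

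and (3.1) give

$$\Delta_{n+1}\le\rho\,\Delta_n+\gamma\kappa .$$

Thus $\Delta_n\le\rho^n\Delta_0+\gamma\kappa(1-\rho^n)/(1-\rho)$, and (3.2) finishes the proof. $\square$

*Remark 3.1.* Besides the $n$-term expansion, the proof in [9] uses three facts about $W$: the triangle inequality, Dobrushin's contractivity estimate $W(\mu P^k,\nu P^k)\le C\rho^kW(\mu,\nu)$, and the mixture inequality $W(\mu P,\mu\widetilde P)\le\int W(\delta_xP,\delta_x\widetilde P)\,{\rm d}\mu(x)$. Each needs its own argument, by couplings or by duality. None of them is needed above, where only bounded functions are integrated and the non-trivial half of (2.1) enters once, in the upper bound of (3.2). The geometric sum is the same in both proofs.

### 3.2. Perturbation bound for geometrically ergodic Markov chains

For a finite signed measure $q$ let $\|q\|_{\rm tv}=\sup_{|f|\le1}|q(f)|$ and $\|q\|_V=\int V\,{\rm d}|q|$, so that $\|q\|_{\rm tv}\le\|q\|_V$.

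**Theorem 3.2.** *Suppose that, for a probability measure $\pi$ and numbers $C\in[1,\infty)$ and $\rho\in[0,1)$,*

$$\|\delta_xP^k-\pi\|_{\rm tv}\le C\rho^kV(x),\qquad x\in G,\ k\ge1.\tag{3.4}$$

*Let*

$$\gamma=\sup_{x\in G}\frac{\|\delta_xP-\delta_x\widetilde P\|_{\rm tv}}{V(x)}$$

*and assume $\gamma\in(0,1/e)$. Then, for all $n\in\mathbb N_0$,*

$$\|p_n-\widetilde p_n\|_{\rm tv}\le C\rho^n\|p_0-\widetilde p_0\|_V+\frac{e\,\kappa}{1-\rho}\,\gamma\log\frac{2C}\gamma.\tag{3.5}$$

*Proof.* The case $n=0$ is trivial, so let $n\ge1$. If $|f|\le1$, then $|Pf|\le1$ and $|\widetilde Pf-Pf|\le\gamma V$. By (3.3) and (3.1), the total variation distance between the two chains thus grows by at most $\gamma\kappa$ per step. Starting both chains from $\widetilde p_j$, we get

$$\|\widetilde p_{j+k}-\widetilde p_jP^k\|_{\rm tv}\le k\gamma\kappa,\qquad j,k\in\mathbb N_0.\tag{3.6}$$

By (3.4), $|P^kf-\pi(f)|\le C\rho^kV$ whenever $|f|\le1$ and $k\ge1$. Integrating against $\widetilde p_j$, and against the measure $p_0-\widetilde p_0$ of total mass zero, gives

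$$\|\widetilde p_jP^k-\pi\|_{\rm tv}\le C\rho^k\kappa,\qquad\|p_n-\widetilde p_0P^n\|_{\rm tv}\le C\rho^n\|p_0-\widetilde p_0\|_V.\tag{3.7}$$

The second estimate accounts for the first term in (3.5). For the remainder we claim that, for every integer $m\ge1$,

$$\|\widetilde p_n-\widetilde p_0P^n\|_{\rm tv}\le\kappa\,(m\gamma+2C\rho^m).\tag{3.8}$$

For $n\le m$ this follows from (3.6) with $j=0$. For $n>m$, pass from $\widetilde p_n$ to $\widetilde p_{n-m}P^m$, then to $\pi$, and then to $\widetilde p_0P^n$. By (3.6) and (3.7), the three distances are at most $m\gamma\kappa$, $C\rho^m\kappa$ and $C\rho^n\kappa\le C\rho^m\kappa$.

Now put $t=\log(2C/\gamma)$ and $m=\lceil t/(1-\rho)\rceil$. From $\rho\le e^{-(1-\rho)}$ we obtain $2C\rho^m\le\gamma$. Hence the right-hand side of (3.8) is at most

$$\kappa\gamma(m+1)\le\kappa\gamma\,\frac{t+2}{1-\rho}\le\kappa\gamma\,\frac{e\,t}{1-\rho},$$

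where the last step uses $t>1+\log2>2/(e-1)$. $\square$

**Corollary 3.1** ([9, Theorem 3.2]). *Suppose that $\|\delta_xP^k-\pi\|_V\le C\rho^kV(x)$ for all $x\in G$ and $k\ge1$, with $C\ge1$ and $\rho\in[0,1)$. Let $\gamma\in(0,1/e)$ be defined as in Theorem 3.2. Then*

$$\|p_n-\widetilde p_n\|_{\rm tv}\le C\rho^n\|p_0-\widetilde p_0\|_V+\frac{e\,\kappa}{1-\rho}\,\big(2C(L+1)\big)^{1/\log(1/\gamma)}\,\gamma\log\frac1\gamma.$$

*Proof.* The hypothesis implies (3.4). With $\ell=\log(1/\gamma)$, the inequality $1+u\le e^u$ gives

$$\log\frac{2C}\gamma=\ell\Big(1+\frac{\log(2C)}\ell\Big)\le\ell\,(2C)^{1/\ell}\le\ell\,\big(2C(L+1)\big)^{1/\ell}.$$

Insert this into (3.5). $\square$

*Remark 3.2.* The proof in [9] identifies the $V$-norm with a Wasserstein distance, bounds the corresponding ergodicity coefficient, estimates $P-\widetilde P$ in the $V$-norm, and interpolates. Omitting these four steps also removes three hypotheses. We do not need the drift condition $PV\le V+L$ or lower semi-continuity of $V$, and convergence of $P$ is required only in total variation. In addition, the power of $2C(L+1)$ is replaced by a logarithmic dependence on $C$.
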